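# A Random-Phase Proof of the Coordination Rates for the Quantum Cascade Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nator and Pereg determined the communication and entanglement rates needed to distribute many copies of a finite-dimensional pure state along a three-node cascade, where the first node starts with everything except an untouched reference. Their proof invokes the state redistribution theorem. We give a short, self-contained proof of the entire rate region, with a strong converse. The code for each link is one array of independent random phases, read as a matrix in two ways. The two polar decompositions give the encoder and the decoder, and one variance calculation controls both. No Haar integral, decoupling theorem or Uhlmann theorem is used. The same lemmas yield Nator and Pereg's multiple-access theorem. An example shows that their broadcast theorem needs an additional hypothesis.

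## I. Introduction

In a coordination problem, the nodes of a network must end up holding the parts of a prescribed joint state. The question is how much communication and prior entanglement this takes. Nator and Pereg [1] answered it for the cascade Alice → Bob → Charlie (see also the survey [2]). Alice starts with the parts $ABC$ of many copies of $|\omega_{RABC}\rangle$, and nobody acts on $R$. If link $j$ has qubit rate $Q_j$ and entanglement rate $E_j$, then $B$ and $C$ can be delivered exactly when

$$
\begin{aligned}
Q_1&\ge \tfrac12 I(BC;R)_\omega, & Q_1+E_1&\ge H(BC)_\omega,\\
Q_2&\ge \tfrac12 I(C;RA)_\omega, & Q_2+E_2&\ge H(C)_\omega .
\end{aligned}
\tag{1}
$$

This is Theorem 1 of [1], and it is the theorem we reprove.

*Two-node coordination:* The difficulty lies in a single link, where a sender passes on part of her system and keeps the rest. This task is called state splitting. The relevant earlier approaches are the following.

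1. **State redistribution:** The proof in [1] quotes the theorem of Yard and Devetak [3] once for each link. That theorem contains state splitting. Its shorter proofs [4], [5] rest on decoupling.

2. **Decoupling:** The simplest earlier route that we know is the state splitting protocol of Devetak [6] and Abeyesinghe, Devetak, Hayden and Winter [7]. A random unitary decouples a subsystem from the reference, Uhlmann's theorem supplies an isometry, and the resulting protocol is run backwards. Recent bounds [8]–[10] sharpen the decoupling estimate, and they also average over random unitaries.

3. **Convex splitting:** This method [11], [12] avoids random unitaries and attains the optimal communication rate. Its basic protocol uses exponentially many shared states, so it does not give the entanglement rates in (1).

4. **Channel codes:** Codes with independent Gaussian entries appear in [13], and in [14], where they are analyzed through decoupling and Uhlmann's theorem. Explicit Petz decoders appear in [15], [16]. The closest precedent for our estimate is due to Rizzo et al. [17]. They bound a decoding error by the deviation of a Gram matrix from the identity, using $(\sqrt x-1)^2\le(x-1)^2$, and then average over Haar-random codes. We use the same inequality.

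*Cascade coordination:* Our starting point is an exact identity. Applying a matrix $K$ to a system and one half of a maximally entangled state is the same as applying a rearrangement $G$ of that matrix to the system alone. Rearranging entries destroys unitarity in general, but it preserves independence. We therefore give $K$ independent entries. One lemma then shows both that the sender can approximately perform $K$ and that the receiver can approximately undo $G$. Table I lists the steps this saves.

**Table I. Achievability for one link**

| Step | Decoupling proof [7] | This paper |
|---|---|---|
| Random code | Schumacher compression, then a Haar unitary | Independent phases |
| Averaging | Two-copy integral, using the swap operator and Schur's lemma | Sum of orthogonal terms |
| From the average to a code | Hilbert–Schmidt to trace norm, Uhlmann's theorem, time reversal | Polar factor of the random matrix |

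Several other ingredients have a history. One random unitary serves both ends of a link in [4], [5]. Reading a random tensor as a map in different directions is familiar from tensor networks [18], and random maps that are nearly isometric only on the relevant states are studied in [19]. Our converse uses the dimension bound behind the max-information converse of [20]. For one link, a strong converse was proved with Rényi entropies in [21]. Our contribution is the short argument assembled from these ideas.

Section II states the models and results. Section III contains the complete proof for the cascade. Section IV deduces the multiple-access theorem, and Section V discusses the scope of the method, including the broadcast network.

## II. Model Definitions and Results

All systems are finite-dimensional, all rates are nonnegative, and logarithms are to base two. We write $H$ for the von Neumann entropy and $I(A;B)=H(A)+H(B)-H(AB)$. For a vector $|\psi\rangle$, normalized or not, $\psi_A$ is the marginal of $|\psi\rangle\langle\psi|$ on $A$. We abbreviate $|\omega^n\rangle=|\omega\rangle^{\otimes n}$ and omit identity factors. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. A *contraction* is a matrix of norm at most one.

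### A. Cascade network

Fix a pure state $|\omega_{RABC}\rangle$. The network starts in $|\omega^n\rangle$, with $A^nB^nC^n$ in Alice's laboratory. No party acts on $R^n$.

**Definition 1.** A $(2^{\ell_1},2^{\ell_2},2^{k_1},2^{k_2},n)$ code consists of:

1. a pure state $\Psi_{T_AT_B'}$ shared by Alice and Bob and a pure state $\Theta_{T_B''T_C}$ shared by Bob and Charlie, of local dimensions $2^{k_1}$ and $2^{k_2}$;
2. message systems $M_1$ and $M_2$, of dimensions $2^{\ell_1}$ and $2^{\ell_2}$;
3. channels $\mathcal E_{A^nB^nC^nT_A\to A^nM_1}$, $\mathcal F_{M_1T_B'T_B''\to B^nM_2}$ and $\mathcal D_{M_2T_C\to C^n}$, applied in this order by Alice, Bob and Charlie.

Let $\widehat\rho$ be the final state of $R^nA^nB^nC^n$. The *error* of the code is $\|\widehat\rho-\omega_{RABC}^{\otimes n}\|_1$.

**Definition 2.** A tuple $(Q_1,Q_2,E_1,E_2)$ is *achievable* if, for all $\varepsilon,\delta>0$ and all large $n$, some code has error at most $\varepsilon$ and satisfies

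$$
\ell_j\le n(Q_j+\delta),\qquad k_j\le n(E_j+\delta),\qquad j=1,2. \tag{2}
$$

**Remark 1.** The definition in [1] labels Alice's input only by $\bar A^n$. Both directions of the proof there start with the whole of $|\omega^n\rangle$ in her laboratory, and her encoder in the direct part acts on $B^nC^n$. Definition 1 makes this access explicit. Without it, no rates would suffice when $R$ is maximally entangled with $B$. Our converse also covers encoders with less access.

**Theorem 1** (Nator and Pereg [1, Theorem 1], with a strong converse)**.** *A tuple $(Q_1,Q_2,E_1,E_2)$ is achievable if and only if it satisfies (1). Within this region, EPR pairs suffice as the shared entanglement. Outside it, there is a $\delta>0$ such that the error of every sequence of codes satisfying (2) tends to its maximal value $2$.*

Section III proves Theorem 1.

### B. Multiple-access network

Here Alice prepares a state of $A^nM_1$, Bob independently prepares a state of $B^nM_2$, and Charlie applies a channel $M_1M_2\to C^n$. There is no reference and no prior entanglement. Achievability of $(Q_1,Q_2)$ is defined as above.

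**Theorem 2** ([1, Theorem 4])**.** *Suppose that the target is pure and that $U|\omega_{ABC}\rangle=|\alpha_{AC_1}\rangle|\beta_{BC_2}\rangle$ for some isometry $U:C\to C_1C_2$. Then $(Q_1,Q_2)$ is achievable if and only if $Q_1\ge H(A)_\omega$ and $Q_2\ge H(B)_\omega$.*

Section IV proves Theorem 2.

## III. Cascade Network Analysis

Both directions use the usual typical truncation, as in [7]. Let $|\omega_{XYZ}\rangle$ be a pure state and let $\gamma>0$. For $F\in\{X,Y,Z\}$, let $\Pi_F$ project onto the eigenspaces of $\omega_F^{\otimes n}$ with eigenvalues in $[2^{-n(H(F)+\gamma)},2^{-n(H(F)-\gamma)}]$. The *truncation* $|\psi\rangle=(\Pi_X\otimes\Pi_Y\otimes\Pi_Z)|\omega^n\rangle$ satisfies

$$
\big\||\psi\rangle-|\omega^n\rangle\big\|\to0,\qquad
\operatorname{rank}\psi_{F^n}\le 2^{n(H(F)+\gamma)},\qquad
\|\psi_{F^n}\|\le 2^{-n(H(F)-\gamma)}. \tag{3}
$$

Indeed, the distance is at most $\sum_F\|(\mathbf 1-\Pi_F)|\omega^n\rangle\|$, which vanishes by the weak law of large numbers. The other two bounds follow from $\psi_{F^n}\le\Pi_F\,\omega_F^{\otimes n}\,\Pi_F$, which holds because projecting the traced-out systems can only decrease a marginal.

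### A. Achievability proof

A *random phase matrix* with $d$ rows has independent entries, each uniform on $\{\pm1,\pm i\}/\sqrt d$. The next lemma says when its action on a given vector can be performed, and undone, with the help of a side system $A$.

**Lemma 3.** *Let $|\phi\rangle$ be a vector on $LAS$, and let $K:S\to D$ be a random phase matrix, with $d=\dim D$. There is a contraction $V:AS\to AD$, depending on $K$ and $\phi$, such that each of*

$$
\big\|V|\phi\rangle-K|\phi\rangle\big\|\qquad\text{and}\qquad\big\|V^\dagger K|\phi\rangle-|\phi\rangle\big\|
$$

*has expectation at most $\big(\operatorname{rank}(\phi_{AS})\,\|\phi_A\|/d\big)^{1/2}$.*

*Proof.* Let $P$ project onto the support of $\phi_{AS}$, so that $P|\phi\rangle=|\phi\rangle$. Take the polar decomposition $KP=VJ$, where $J=(PK^\dagger KP)^{1/2}$ and $V$ is a partial isometry with $V^\dagger VJ=J$. Then $K|\phi\rangle=VJ|\phi\rangle$ and $V^\dagger K|\phi\rangle=J|\phi\rangle$. Hence both norms are at most

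$$
\big\|(J-\mathbf 1)|\phi\rangle\big\|\le\big\|(J^2-\mathbf 1)|\phi\rangle\big\|=\big\|P(K^\dagger K-\mathbf 1)|\phi\rangle\big\|,
$$

where we used $|x-1|\le|x^2-1|$ for $x\ge0$.

The columns of $K$ are unit vectors, so

$$
K^\dagger K-\mathbf 1=\sum_{a=1}^d\ \sum_{s\ne s'}\overline{K_{as}}K_{as'}\,|s\rangle\langle s'| .
$$

The coefficients $\overline{K_{as}}K_{as'}$ have modulus $1/d$. For distinct triples $(a,s,s')$ they are orthogonal random variables, because the entries are independent and $\mathbb E K_{as}=\mathbb E K_{as}^2=0$. Therefore

$$
\mathbb E\big\|P(K^\dagger K-\mathbf 1)|\phi\rangle\big\|^2
=\frac1d\sum_{s\ne s'}\big\|P\,(|s\rangle\langle s'|)_S\,|\phi\rangle\big\|^2
\le\frac1d\operatorname{Tr}\big[P(\phi_A\otimes\mathbf 1_S)\big]
\le\frac{\operatorname{Tr}(P)\,\|\phi_A\|}{d}.
$$

The first inequality restores the terms $s=s'$ and uses $\sum_{s,s'}|s\rangle\langle s'|\,\phi_{AS}\,|s'\rangle\langle s|=\phi_A\otimes\mathbf 1_S$. Since a mean is at most the root mean square, the lemma follows. ∎

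We now construct the code for one link.

**Proposition 4** (State splitting)**.** *Let $|\omega_{RAB}\rangle$ be a pure state, let $Q\ge\frac12I(B;R)$ and $Q+E\ge H(B)$, and let $\delta>0$. A sender holding $A^nB^n$ can transfer $B^n$ to a receiver using at most $n(Q+\delta)$ qubits and $nE$ EPR pairs, with trace-norm error on $R^nA^nB^n$ tending to zero.*

*Proof.* By purity, $I(B;R)=H(B)+H(R)-H(A)$. This is at most $2H(B)$, since $H(R)=H(AB)\le H(A)+H(B)$. We may therefore lower $Q$ to $\min\{Q,H(B)\}$, and then lower $E$ to $H(B)-Q$. After this,

$$
Q+E=H(B),\qquad Q-E\ge H(R)-H(A). \tag{4}
$$

Let the message $M$ have dimension $m=2^{\lfloor n(Q+\delta)\rfloor}$. The sender holds $T$ and the receiver holds $T'$ of the state $|\Phi\rangle=t^{-1/2}\sum_{c=1}^t|c\rangle_T|c\rangle_{T'}$, where $t=2^{\lfloor nE\rfloor}$. Let $|\psi\rangle$ be the truncation of $|\omega^n\rangle$ for the partition $R,A,B$, with $\gamma=\delta/3$.

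*Codebook generation:* Draw $g_{abc}$ independently and uniformly from $\{\pm1,\pm i\}$, where $a,b,c$ index orthonormal bases of $M,B^n,T$. Define

$$
K=\frac1{\sqrt m}\sum_{a,b,c}g_{abc}\,|a\rangle_M\,\langle b|_{B^n}\langle c|_T,
\qquad
G=\frac1{\sqrt{mt}}\sum_{a,b,c}g_{abc}\,|a\rangle_M|c\rangle_{T'}\,\langle b|_{B^n}.
$$

Both are random phase matrices. Since $\langle c|_T\,|\Phi\rangle=t^{-1/2}|c\rangle_{T'}$,

$$
K|\psi\rangle|\Phi\rangle=G|\psi\rangle. \tag{5}
$$

*Encoding:* Apply Lemma 3 to $K$ and $|\psi\rangle|\Phi\rangle$, with $S=B^nT$ and side system $A^n$. The marginal on $A^nB^nT$ has rank $t\operatorname{rank}\psi_{R^n}$, by the Schmidt decomposition. Using (3)–(5), we obtain a contraction $V:A^nB^nT\to A^nM$ with

$$
\mathbb E\big\|V|\psi\rangle|\Phi\rangle-G|\psi\rangle\big\|
\le\Big(\frac tm\operatorname{rank}(\psi_{R^n})\,\|\psi_{A^n}\|\Big)^{1/2}
\le\sqrt2\cdot2^{-n\delta/6}. \tag{6}
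$$

*Decoding:* Apply Lemma 3 to $G$ and $|\psi\rangle$, with $S=B^n$ and a trivial side system, whose marginal is the number $\langle\psi|\psi\rangle\le1$. Using (3) and (4), we obtain a contraction $W:B^n\to MT'$ with

$$
\mathbb E\big\|W^\dagger G|\psi\rangle-|\psi\rangle\big\|
\le\Big(\frac{\operatorname{rank}\psi_{B^n}}{mt}\Big)^{1/2}
\le2\cdot2^{-n\delta/3}. \tag{7}
$$

*Error analysis:* Fix an array $g$ for which the sum of the two norms in (6) and (7) is at most its expectation. Put $|v\rangle=W^\dagger V|\omega^n\rangle|\Phi\rangle$. As $V$ and $W^\dagger$ are contractions, the triangle inequality gives

$$
\big\||v\rangle-|\omega^n\rangle\big\|\le4\cdot2^{-n\delta/6}+2\big\||\psi\rangle-|\omega^n\rangle\big\|\to0 .
$$

Every contraction $N$ extends to the channel $\rho\mapsto N\rho N^\dagger+\operatorname{Tr}[(\mathbf 1-N^\dagger N)\rho]\,|0\rangle\langle0|$. The sender applies the extension of $V$ and transmits $M$. The receiver applies the extension of $W^\dagger$. The final state is $|v\rangle\langle v|$ plus a positive operator of trace $1-\langle v|v\rangle\to0$, so the error vanishes. ∎

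Now suppose that (1) holds. Alice transfers $B^nC^n$ to Bob by Proposition 4, with $(R,A,BC)$ in place of $(R,A,B)$. Bob then transfers $C^n$ to Charlie, with $(RA,B,C)$ in place of $(R,A,B)$. The hypotheses for these two steps are the two rows of (1). Channels do not increase trace distance, so the total error is at most the sum of the two errors. This proves achievability.

### B. Converse proof

All four bounds follow from one statement about a cut of the network.

**Lemma 5.** *Let $|\omega_{XYZ}\rangle$ be a pure state and let $q<\frac12I(X;Z)$. For each $n$, let $\widehat\rho$ be a state of $X^nY^nZ^n$ whose marginal on $X^nZ^n$ is obtained by applying a channel $\mathcal N_{MT\to Z^n}$ to a state $\rho_{X^nMT}$ with*

$$
\rho_{X^nT}=\rho_{X^n}\otimes\rho_T,\qquad m:=\dim M\le2^{nq}.
$$

*Then $\langle\omega^n|\widehat\rho|\omega^n\rangle\to0$.*

*Proof.* Every positive operator $\tau$ on two systems $F,F'$ satisfies

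$$
\tau_{FF'}\le(\dim F')\ \tau_F\otimes\mathbf 1_{F'}. \tag{8}
$$

By linearity it suffices to check $\tau=|u\rangle\langle u|$, with $|u\rangle=\sum_a|u_a\rangle|a\rangle$. Cauchy–Schwarz gives $\tau\le(\dim F')\sum_a|u_a\rangle\langle u_a|\otimes|a\rangle\langle a|$, and $|a\rangle\langle a|\le\mathbf 1$ gives (8).

Apply (8) to $\rho$ with $F'=M$, and then apply $\mathcal N$. With the state $\sigma=\mathcal N(\mathbf 1_M/m\otimes\rho_T)$, this gives

$$
\widehat\rho_{X^nZ^n}\le m^2\,\rho_{X^n}\otimes\sigma_{Z^n}. \tag{9}
$$

Choose $\gamma>0$ with $4\gamma<I(X;Z)-2q$, and let $|\psi\rangle$ be the truncation. Let $\Gamma$ project onto the eigenspaces of $\rho_{X^n}$ with eigenvalue at most $\lambda=2^{-n(H(X)-2\gamma)}$, and put $|\phi\rangle=\Gamma|\psi\rangle$. The rank of $\mathbf 1-\Gamma$ is at most $1/\lambda$, so

$$
\big\||\psi\rangle-|\phi\rangle\big\|^2=\operatorname{Tr}[(\mathbf 1-\Gamma)\psi_{X^n}]\le\|\psi_{X^n}\|/\lambda\le2^{-n\gamma}.
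$$

Thus $\||\phi\rangle-|\omega^n\rangle\|\to0$, and it suffices to show that $\langle\phi|\widehat\rho|\phi\rangle\to0$.

Let $P$ project onto the support of $\psi_{Y^n}$, and let $r$ be its rank. Then $P|\phi\rangle=|\phi\rangle$. Applying (8) with that support as $F'$ gives $P\widehat\rho P\le r\,\widehat\rho_{X^nZ^n}\otimes\mathbf 1_{Y^n}$. By (9) and (3),

$$
\langle\phi|\widehat\rho|\phi\rangle
\le rm^2\,\langle\psi|\,\Gamma\rho_{X^n}\Gamma\otimes\sigma_{Z^n}\,|\psi\rangle
\le rm^2\lambda\,\|\psi_{Z^n}\|
\le2^{n(2q-I(X;Z)+4\gamma)}\to0,
$$

where we used $I(X;Z)=H(X)+H(Z)-H(Y)$. ∎

Given a sequence of cascade codes, make the following substitutions. A dash denotes a trivial system.

| $X$ | $Y$ | $Z$ | $M$ | $T$ | $\log\dim M$ | $\frac12I(X;Z)$ |
|---|---|---|---|---|---|---|
| $R$ | $A$ | $BC$ | $M_1$ | $T_B'$ | $\ell_1$ | $\frac12I(BC;R)$ |
| $RA$ | – | $BC$ | $M_1T_B'$ | – | $\ell_1+k_1$ | $H(BC)$ |
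| $RA$ | $B$ | $C$ | $M_2$ | $T_C$ | $\ell_2$ | $\frac12I(C;RA)$ |
| $RAB$ | – | $C$ | $M_2T_C$ | – | $\ell_2+k_2$ | $H(C)$ |

In the first two rows, $\rho$ is the marginal after Alice's operation, and $\mathcal N$ appends $\Theta$ and applies $\mathcal F$ and $\mathcal D$. In the last two rows, $\rho$ is the marginal after Bob's operation, and $\mathcal N=\mathcal D$.

The product condition is trivial in rows two and four. It holds in row one because $R^n$ and $T_B'$ start in a product state and Alice acts on neither. It holds in row three because $R^nA^n$ and $T_C$ are in a product state before Bob's operation and he acts on neither.

Suppose that an inequality in (1) fails. For small enough $\delta$, every sequence of codes satisfying (2) meets the hypothesis of Lemma 5 in the corresponding row. Its error is at least $2(1-\langle\omega^n|\widehat\rho|\omega^n\rangle)$, which tends to $2$. This proves Theorem 1. ∎

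**Remark 2.** If only the ordinary converse is wanted, Lemma 5 can be replaced by the standard chain $I(X^n;Z^n)\le I(X^n;MT)\le I(X^n;T)+2\log m=2\log m$, followed by Fannes' continuity inequality. The argument above needs neither data processing for entropies nor continuity, and it gives the strong converse.

## IV. Multiple-Access Analysis

For achievability in Theorem 2, Alice prepares $|\alpha\rangle^{\otimes n}$ and Bob prepares $|\beta\rangle^{\otimes n}$. Proposition 4, with $R$ trivial and $E=0$, lets them send $C_1^n$ and $C_2^n$ at the rates $H(C_1)_\alpha=H(A)_\omega$ and $H(C_2)_\beta=H(B)_\omega$. Charlie then applies the channel extending the contraction $(U^\dagger)^{\otimes n}$.

For the converse, use Lemma 5 with $(X,Y,Z,M,T)=(A,B,C,M_1,M_2)$. The product condition holds because the senders act independently. Since $\omega_{AB}=\omega_A\otimes\omega_B$, purity gives $I(A;C)=H(A)+H(AB)-H(B)=2H(A)$. Hence $Q_1\ge H(A)$ is necessary. Exchanging the senders gives $Q_2\ge H(B)$. ∎

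## V. Summary and Discussion

### A. Summary

Achievability in the cascade comes from the identity (5) and two uses of Lemma 3. The encoder needs the condition on $Q-E$ in (4), and the decoder needs the condition on $Q+E$. Adding the two gives $2Q\ge I(B;R)$, which explains the factor $\frac12$. Apart from linear algebra and elementary properties of channels, the proof uses only the weak law of large numbers and subadditivity of entropy. It addresses asymptotic rates, and does not aim at the sharp finite-blocklength bounds of [8]–[10].

### B. Broadcast network

The remaining rate theorem of [1] concerns a different model. Alice keeps $A^n$ and sends $M_1$ to Bob and $M_2$ to Charlie. Bob also sees $X^n$ and Charlie sees $Y^n$, where these classical sequences are drawn from $p_{XY}^{\otimes n}$ and are unknown to Alice. Given the letters $(x,y)$, the target is a pure state $|\sigma^{(x,y)}_{ABC}\rangle$. Theorem 3 of [1] gives the region $Q_1\ge H(B|X)$, $Q_2\ge H(C|Y)$. The only restriction noted there is that $A$ be uncorrelated with $XY$.

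That restriction does not ensure achievability. Let $A$ be trivial, let $X$ and $Y$ be independent uniform bits, and let $|\sigma^{(x,y)}\rangle=|y\rangle_B|0\rangle_C$. The stated region contains $(1,0)$. At any rates, however, Bob's output is independent of $Y^n$. Measuring it returns $Y^n$ with probability $2^{-n}$, whereas the target requires probability one.

A no-signaling assumption is not enough either. With the same $X$ and $Y$, take

$$
|\sigma^{(x,y)}\rangle=\tfrac1{\sqrt2}\big(|0\rangle_B|xy\rangle_C+|1\rangle_B|1\oplus xy\rangle_C\big).
$$

Both marginals are maximally mixed for every $(x,y)$. Measuring in the computational basis gives the Popescu–Rohrlich correlation $b\oplus c=xy$ [22]. Two players could run a code with their questions as the first letters, sample the other letters locally, and measure their first outputs. If the error vanished, they would win the CHSH game with probability tending to one. This contradicts Tsirelson's theorem [23] that no quantum strategy wins with probability above $\cos^2(\pi/8)$.

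The broadcast statement therefore needs a further hypothesis on the target, and we do not prove a version of it here. Theorems 1 and 2 do not depend on it.
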